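\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\bz{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Universal Network Independence under Gaussian Noise:\\
Emulating Every Centralized Method at Constant Lag\\
When the Smoothness Exceeds $d/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $F(\bz)=\sum_{i=1}^n f_i(\bz)$ over the unit cube of $\R^d$ by a network in which node $i$ sees only noisy gradients of $f_i$. Communication may be directed, asynchronous, delayed and lossy, provided its latency is at most $\tau$ steps. Existing network-independence theorems match an error bound of a particular centralized method. We determine when a network can reproduce \emph{every} centralized method. Suppose that (i) the noise is Gaussian with known variance, (ii) the gradients are H\"older smooth of order $s$, and (iii) the nodes share random bits and are not charged for message size or local computation. If $s>d/2$, the network can generate the entire infinite run of any centralized method, to within $\eps$ in total variation, while staying a constant number of steps behind it. Convexity is not needed. The lag is $O(\tau(1+\tau H^2/\eps^2)^{d/(2s-d)})$, where $H$ is the H\"older constant in units of the noise. For small $\eps$, this is optimal on every synchronous network of sufficiently large latency. If $s\le d/2$, then on the same networks, and for small $\eps$, some method cannot be emulated even with sublinear lag. For quadratic objectives the emulation is exact and the lag is $O(d\tau)$. For bounded noise of unknown law with bounded Fisher information, we obtain sublinear lag when $s>\max\{1,d^2/4\}$.
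\end{abstract}

\section{Introduction}

When data are spread over many devices, a model has to be fitted by agents that each see part of the data and hear from one another late. The usual formulation is
\begin{equation}\label{eq:problem}
\min_{\bz\in X} F(\bz):=\sum_{i=1}^n f_i(\bz),\qquad X\subseteq\R^d,
\end{equation}
where only agent $i$ can obtain noisy gradients of $f_i$. The benchmark is a centralized machine that queries all $n$ gradients at each step and sees the answers at once.

\citet{sop} showed that, for smooth strongly convex functions, a network with delays, message losses, asynchrony and one-way links can match the leading error term of centralized stochastic gradient descent. They closed with two questions. How long is the transient before the network stops mattering? And which problems admit network-independent performance at all?

This paper studies both questions for a stronger notion of network independence. Given an arbitrary centralized method, we ask the network to produce a sequence of iterates \emph{with the same joint distribution}, at the same speed. If it can, every guarantee of the method carries over, including convergence rates, limit laws, confidence sets, stopping rules and the choice among local minima. The difficulty is that the method may choose each query point from the previous answer, and that answer takes many steps to cross the network.

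\subsection{Literature review}

Network independence of stochastic gradient schemes was established in various forms by \citet{chen}, \citet{morral} and \citet{lian}, and for unreliable directed networks by \citet{sop}. \citet{pu} determined the transient time of distributed stochastic gradient descent. \citet{scaman} and \citet{olshevsky} treated nonsmooth convex problems. Optimal or nearly optimal complexities are known for several stochastic classes; see \citet{tr}, \citet{tyurin} and \citet{kluger}. Each of these results fixes a problem class and an error criterion. General simulation is available through synchronizers \citep{awerbuch}, but collecting all gradients before each step multiplies the running time by the latency.

The closest work concerns learning with delayed feedback. \citet{joulani} emulate any algorithm with \emph{finitely many} actions, at additive cost, by keeping a queue of samples for each action. In \eqref{eq:problem} a query point need never recur, so such queues do not suffice. For continuous action sets, \citet{desautels} use a nonadaptive initial design to parallelize a specific Gaussian process algorithm. Our warm-up phase plays a similar role. Further regret bounds under delay are in \citet{vakili} and \citet{yang}; the latter reduction requires a base algorithm that is already batched. We know of no published emulation of arbitrary methods on a continuous domain at constant lag, nor of a matching lower bound.

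Several of our tools are borrowed. Gaussian linear experiments are ordered by their information matrices \citep{hansen}, and a Gaussian observation can be split into independent parts by adding noise \citep{rasines,neufeld}. Our bookkeeping was suggested by the running sums that \citet{hadjicostis} and \citet{sop} use to recover lost messages. The exponent $d/2$ is familiar from the asymptotic equivalence of regression and white noise \citep{brown,reiss}, where the design is not adaptive. Our lower bound uses the tree codes of \citet{schulman}, with a list-decoding argument in the spirit of \citet{braverman}.

\subsection{Our Contribution}

We propose a scheme called \emph{Reserve Emulation}. The nodes first collect a fixed reserve of information about the gradients. Each query of the centralized method is then answered immediately by a withdrawal from the reserve. The real gradients at the same point are also computed, and when they have crossed the network they repay the withdrawal exactly. Error enters only when the reserve is created, so it does not accumulate.

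Let $\tau$ be the latency of the network in steps, let the noise be Gaussian with known variance, and let the gradients be H\"older smooth of order $s$ on the unit cube, with constant $H$. For $s>d/2$, Theorem~\ref{thm:main} emulates every centralized method for all time, to within $\eps$ in total variation, with a lag of order
\begin{equation}\label{eq:lag}
\tau\left(1+\frac{\tau H^2}{\eps^2}\right)^{d/(2s-d)} .
\end{equation}
The network enters only through $\tau$. For quadratic functions the emulation is exact and the lag is at most $4(d+1)\tau$. When the $f_i$ and the noise levels are identical, $n$ nodes can also emulate one fully sequential machine that runs $n$ times faster.

Theorem~\ref{thm:lower} gives the converse, for small $\eps$, on every synchronous network whose latency exceeds an absolute constant. For $s>d/2$, the order \eqref{eq:lag} cannot be improved. For $s\le d/2$, some method cannot be emulated without a multiplicative slowdown, and this slowdown is unbounded over networks. In particular, Lipschitz gradients and strong convexity do not give universal network independence once $d\ge2$.

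Theorem~\ref{thm:nongauss} treats bounded noise with unknown law and bounded Fisher information. Every method can then be emulated with sublinear lag if $s>\max\{1,d^2/4\}$. Methods whose increments are uniformly square summable can be emulated with constant lag under Lipschitz gradients alone.

Three caveats apply. We count oracle calls and latency, but not local computation or message size. The nodes have identifiers and share random bits. The constant in \eqref{eq:lag} depends on $s$ and $d$, and grows quickly with $d$.

\subsection{Organization of this paper}

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:reserve} analyzes the reserve without reference to a network. Section~\ref{sec:emulation} gives the distributed algorithm and the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:nongauss} deals with non-Gaussian noise, and Section~\ref{sec:conclusions} concludes. One combinatorial lemma is proved in the Appendix.

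\subsection{Notations and definitions}\label{sec:notation}

Time is divided into slots $k=1,2,\dots$. A node that is awake in a slot reads its inbox, makes at most one oracle call, and broadcasts a message to its out-neighbors.

\begin{assumption}\label{asm:network}
There are known integers $L_u,D\ge1$ such that:
\begin{enumerate}
\item[(a)] each node is awake at least once in any $L_u$ consecutive slots;
\item[(b)] if the nodes relay everything they hold, then whatever a node holds at the end of slot $k$ is held by all nodes at the start of slot $k+D$.
\end{enumerate}
\end{assumption}

We put $\tau:=1+\lceil D/L_u\rceil$. In the model of \citet{sop}, with link delays at most $L_{\rm del}$ and at most $L_f$ consecutive losses per link, one may take $D$ to be the diameter times $L_u(L_f+1)+L_{\rm del}$. Except in Section~\ref{sec:nongauss}, we also assume the following.

\begin{assumption}\label{asm:noise}
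A call by node $i$ at $\bz\in X$ returns $\nabla f_i(\bz)$ plus $\N(0,\sigma_i^2I_d)$ noise, with $\sigma_i>0$ known. The noise is independent across calls.
\end{assumption}

We divide the answers of node $i$ by $\sigma_i$, and let $G:X\to\R^{nd}$ stack the maps $\nabla f_i/\sigma_i$. The letter $g$ denotes one of the $nd$ scalar coordinates of $G$. Unless stated otherwise, $X=[0,1]^d$. For $s>0$ and $r=\lceil s\rceil-1$, let
\[
[g]_s:=\max_{|\alpha|=r}\ \sup_{\bz\ne\bz'}\frac{|\partial^\alpha g(\bz)-\partial^\alpha g(\bz')|}{\|\bz-\bz'\|^{s-r}} .
\]
For $H>0$, the class $\F(s,H)$ consists of the instances $(f_1,\dots,f_n)$ with $\sum_g[g]_s^2\le H^2$. The case $s=1$ is that of Lipschitz gradients.

A \emph{centralized method} $\A$ draws a seed $\omega$. At step $t$ it chooses $\bz_t\in X$ as a measurable function of $(\omega,Y_1,\dots,Y_{t-1})$, and receives $Y_t=G(\bz_t)+\xi_t$, where $\xi_t$ is fresh noise. Its \emph{run} is $(\omega,Y_1,Y_2,\dots)$. Everything it computes is a function of the run.

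A distributed method is an \emph{$\eps$-emulation} of $\A$ on a class if all nodes output the same sequence $(\omega,\hat Y_1,\hat Y_2,\dots)$ and, for every instance in the class, the law of this sequence is within $\eps$ of the law of the run in total variation. It has \emph{lag} $k_0(t)$ if every node is guaranteed to output $\hat Y_t$ by slot $L_u(t+k_0(t))$. As in \citet{sop}, the centralized method takes one step per $L_u$ slots, which is the sampling rate guaranteed to a node.

\section{Running sums of information}\label{sec:reserve}

Throughout this section, each coordinate of $G$ has the form $g(\bz)=\langle\theta_g,\phi(\bz)\rangle$. Here $\theta_g\in\ell^2$ is unknown, and $\phi:X\to\ell^2$ is a known measurable map with $\|\phi(\bz)\|\le1$.

Let $A\succeq0$ be an operator on $\ell^2$ that differs from $\tau I$ by finite rank, and let $\mu\in\ell^2$. We write $b\sim\N(\mu,A)$ if $b$ is a Gaussian sequence with means $\mu_j$ and covariances $A_{jj'}$. Such a sequence has the law of $\mu+A^{1/2}w$, where $w$ has independent standard normal entries, and $A^{1/2}-\sqrt\tau I$ has finite rank. Hence, for every $v\in\ell^2$, the series $\langle b,v\rangle:=\sum_jb_jv_j$ converges almost surely and in mean square. These variables are jointly Gaussian, with means $\langle\mu,v\rangle$ and covariances $\langle v,Av'\rangle$. A divergent series is given the value zero.

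A \emph{reserve} for $\theta$ is a pair $(b,A)$ with $b\sim\N(A\theta,A)$. If $Y\sim\N(\langle\theta,\phi\rangle,1)$ is independent of $b$, then $(b+Y\phi,\,A+\phi\phi^\top)$ is again a reserve. We call this a \emph{deposit}. Our first lemma reverses it.

\begin{lemma}\label{lem:withdraw}
Let $(b,A)$ be a reserve for $\theta$ with $A\succeq I$. Let $\|\phi\|\le1$, and let $w\sim\N(0,1)$ be independent of $b$. Define the \emph{withdrawal}
\begin{equation}\label{eq:withdraw}
\hat Y=\langle b,A^{-1}\phi\rangle+\sqrt{1-\langle\phi,A^{-1}\phi\rangle}\;w,\qquad
b'=b-\hat Y\phi,\qquad A'=A-\phi\phi^\top .
\end{equation}
Then $\hat Y\sim\N(\langle\theta,\phi\rangle,1)$, the pair $(b',A')$ is a reserve for $\theta$, and $b'$ is independent of $\hat Y$.
\end{lemma}

\begin{proof}
The square root is real because $A\succeq I$, and all variables are jointly Gaussian. The mean of $\hat Y$ is $\langle A\theta,A^{-1}\phi\rangle=\langle\theta,\phi\rangle$. The first term of $\hat Y$ has variance $\langle\phi,A^{-1}\phi\rangle$, so $\hat Y$ has variance one. Also $\operatorname{Cov}(b,\hat Y)=AA^{-1}\phi=\phi$. It follows that $\operatorname{Cov}(b',\hat Y)=0$, $\E b'=A'\theta$ and $\operatorname{Cov}(b')=A-2\phi\phi^\top+\phi\phi^\top=A'$.
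\end{proof}

Algorithm~\ref{alg:step} combines the two operations. It keeps one sequence $b_g$ for each coordinate and one common operator $A$, initially $\tau I$. Thus $b_g$ is its initial value, plus a running sum of deposits, minus a running sum of withdrawals.

\begin{algorithm}[h]
\caption{Step $t$ of the emulation of $\A$}\label{alg:step}
\begin{algorithmic}[1]
\STATE If $t>\tau$, deposit each coordinate of the real answer $Y^*_{t-\tau}$, with $\phi=\phi(\bz_{t-\tau})$.
\STATE Let $\bz_t$ be the point that $\A$ chooses given $(\omega,\hat Y_1,\dots,\hat Y_{t-1})$.
\STATE Apply \eqref{eq:withdraw} with $\phi=\phi(\bz_t)$ to each $b_g$, using a fresh $w$ for each. Output the result $\hat Y_t$.
\STATE Request a real answer $Y^*_t=G(\bz_t)+\xi_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Suppose that initially $b_g\sim\N(\tau\theta_g,\tau I)$, independently for each $g$ and independently of all other randomness. Then $(\omega,\hat Y_1,\hat Y_2,\dots)$ has exactly the law of the run of $\A$.
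\end{lemma}

\begin{proof}
Just before the withdrawal of step $t$, the operator is
\[
A_t=\tau I-\sum_{t'=\max\{1,\,t-\tau+1\}}^{t-1}\phi(\bz_{t'})\phi(\bz_{t'})^\top\succeq I .
\]
Let $\mathcal H_t$ be generated by $(\omega,\hat Y_1,\dots,\hat Y_t)$. Both $A_t$ and $\bz_t$ are $\mathcal H_{t-1}$-measurable. We claim that at this moment, conditionally on $\mathcal H_{t-1}$, the $b_g$ are independent with laws $\N(A_t\theta_g,A_t)$. For $t=1$ this is the hypothesis.

Assume the claim at step $t$. By Lemma~\ref{lem:withdraw}, the conditional law of $\hat Y_t$ given $\mathcal H_{t-1}$ is $\N(G(\bz_t),I)$, and the remaining reserves are conditionally independent of $\hat Y_t$. They are therefore independent reserves given $\mathcal H_t$. The next deposit, if there is one, is made at an $\mathcal H_t$-measurable point. Its noise $\xi_{t+1-\tau}$ has entered no computation so far, so it is independent of $\mathcal H_t$ and of the reserves. This proves the claim at step $t+1$. The conditional laws we found for $\hat Y_t$ are those that define the run.
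\end{proof}

\section{Reserve Emulation over a network}\label{sec:emulation}

It remains to create the initial reserve. We measure finitely many of its entries and replace the others by pure noise. The next assumption says when this is accurate.

\begin{assumption}\label{asm:rep}
There are points $\bu_1,\dots,\bu_N\in X$ and measurable maps $\ell:X\to\R^N$ and $\psi:X\to\ell^2$, with $\|\ell(\bz)\|\le\Lambda$ and $\|\psi(\bz)\|\le1$, such that every instance in the class satisfies
\[
g(\bz)=\sum_{j=1}^Ng(\bu_j)\ell_j(\bz)+\langle\vartheta_g,\psi(\bz)\rangle\quad\text{for all $g$ and $\bz$},
\qquad\sum_g\|\vartheta_g\|^2\le\rho^2,
\]
for some $\vartheta_g\in\ell^2$.
\end{assumption}

We are then in the setting of Section~\ref{sec:reserve}, with
\[
\phi=\tfrac1{\sqrt2}\,(\ell/\Lambda,\ \psi),\qquad
\theta_g=\sqrt2\,\big(\Lambda g(\bu_1),\dots,\Lambda g(\bu_N),\ \vartheta_g\big).
\]
In Algorithm~\ref{alg:network}, the seed $\omega$ and all artificial noise are read from the shared random bits. All nodes therefore hold identical copies of the reserve.

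\begin{algorithm}[h]
\caption{Reserve Emulation, at node $i$}\label{alg:network}
\begin{algorithmic}[1]
\STATE Whenever awake, relay the real answers held, labeled by origin and index.
\STATE Call the oracle $m=\lceil2\tau\Lambda^2\rceil$ times at each $\bu_j$. Wait for these answers from all nodes, and let $\bar Y_{g,j}$ be the average of coordinate $g$ at $\bu_j$.
\STATE For $j\le N$, set $b_{g,j}\leftarrow\sqrt2\,\tau\Lambda\bar Y_{g,j}+\N(0,\,\tau-2\tau^2\Lambda^2/m)$. For $j>N$, draw $b_{g,j}\sim\N(0,\tau)$.
\FOR{$t=1,2,\dots$}
\STATE Wait for the next wake-up at which all of $Y^*_{t-\tau}$ is held (any wake-up if $t\le\tau$).
\STATE Execute Algorithm~\ref{alg:step}, computing node $i$'s part of $Y^*_t$ with one oracle call.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{asm:network}, \ref{asm:noise} and \ref{asm:rep} hold. For every centralized method, Algorithm~\ref{alg:network} is a $\rho\sqrt{\tau/2}$-emulation with constant lag $N\lceil2\tau\Lambda^2\rceil+\tau$. Moreover, every square-integrable function $V$ of the run satisfies
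\begin{equation}\label{eq:chi}
|\E_{\rm emulated}V-\E V|\le\sqrt{(e^{2\tau\rho^2}-1)\operatorname{Var}V},
\end{equation}
where $\E$ and $\operatorname{Var}$ refer to the centralized run.
\end{theorem}

\begin{proof}
The initial entries $b_{g,j}$ are independent Gaussians of variance $\tau$. For $j\le N$ they have the mean $\tau\theta_{g,j}$ required by Lemma~\ref{lem:exact}. The remaining entries have mean $0$ in place of $\sqrt2\,\tau\vartheta_g$. The Kullback--Leibler divergence of the actual initial law from the required one is thus $\tau\sum_g\|\vartheta_g\|^2\le\tau\rho^2$, and the $\chi^2$ divergence is at most $e^{2\tau\rho^2}-1$.

For a fixed instance, the output is a fixed function of the initial reserves and of independent randomness. By Lemma~\ref{lem:exact} and data processing, the same two bounds hold between the output and the run. Pinsker's inequality gives the total variation bound, and Cauchy--Schwarz gives \eqref{eq:chi}.

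For the lag, let $T_t=L_u(Nm+\tau+t)$. The warm-up calls end by slot $L_uNm$, and their answers reach all nodes by $T_0$. Suppose all nodes finish each step $t'<t$ by slot $T_{t'}$. If $t>\tau$, all nodes hold $Y^*_{t-\tau}$ by slot $T_{t-\tau}+D\le T_{t-1}$. Each node is awake in some slot of $(T_{t-1},T_t]$, so it finishes step $t$ by $T_t$.
\end{proof}

Inequality \eqref{eq:chi} is scale free. It therefore also transfers vanishing quantities, such as a mean-square error of order $1/t$ whose standard deviation has the same order. We can now state the main positive result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:network} and \ref{asm:noise} hold, and let $s>d/2$ and $\eps>0$. Every centralized method has an $\eps$-emulation on $\F(s,H)$ with constant lag at most
\[
C\tau\,(1+\tau H^2/\eps^2)^{d/(2s-d)},
\]
where $C$ depends only on $s$ and $d$. It satisfies \eqref{eq:chi} with $\tau\rho^2\le\eps^2$.
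\end{theorem}

\begin{proof}
Constants in this proof depend only on $s$ and $d$. Let $r=\lceil s\rceil-1$. Fix a tensor grid of $(r+1)^d$ interior points of the unit cube, with its Lagrange basis. Partition $X$ into dyadic cubes of side $2^{-l}$, and copy the grid and the basis to each. This gives a piecewise polynomial interpolation
\[
P_lg=\sum_{j=1}^{N_l}g(\bu_{l,j})\,\ell_{l,j},\qquad N_l=(r+1)^d2^{ld},\qquad\sum_j|\ell_{l,j}(\bz)|\le\Lambda,
\]
with $\Lambda$ independent of $l$. Since $P_l$ reproduces polynomials of degree $r$, Taylor's theorem gives $\|g-P_lg\|_\infty\le C_1[g]_s2^{-ls}$. Since $P_{l+1}P_l=P_l$, for every $l_0\ge0$ we have
\[
g=P_{l_0}g+\sum_{l\ge l_0}\ \sum_{j=1}^{N_{l+1}}(g-P_lg)(\bu_{l+1,j})\,\ell_{l+1,j}.
\]
Put $a=s-d/2>0$ and $c_l^2=(1-2^{-a})2^{-a(l-l_0)}$, so that $\sum_{l\ge l_0}c_l^2=1$. Let $\psi$ have the entries $c_l\ell_{l+1,j}/\Lambda$. Then $\|\psi(\bz)\|\le1$, and the double sum equals $\langle\vartheta_g,\psi\rangle$ with
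\[
\|\vartheta_g\|^2\le\sum_{l\ge l_0}\frac{\Lambda^2N_{l+1}C_1^2[g]_s^2\,2^{-2ls}}{c_l^2}\le C_2[g]_s^2\,2^{-2al_0}.
\]
So Assumption~\ref{asm:rep} holds with $N=N_{l_0}$ and $\rho^2=C_2H^22^{-2al_0}$. Take the least $l_0\ge0$ with $\tau\rho^2\le\eps^2$. Then $N\le C_3(1+\tau H^2/\eps^2)^{d/(2a)}$, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose Assumptions~\ref{asm:network} and \ref{asm:noise} hold, $X$ is compact, and the coordinates of $G$ lie in a known $p$-dimensional space of continuous functions. Then every centralized method has an exact emulation with lag $4p\tau$. For quadratic $f_i$ one has $p\le d+1$.
\end{corollary}

\begin{proof}
We use the exchange argument of optimal design \citep{fedorov}. Let $v(\bz)\in\R^p$ list a basis. Choose $N=2p-1$ points to maximize $\det W$, where $W=\sum_jv(\bu_j)v(\bu_j)^\top$; the maximum is positive. Put $\ell_j(\bz)=v(\bz)^\top W^{-1}v(\bu_j)$. Then $g=\sum_jg(\bu_j)\ell_j$ and $\|\ell(\bz)\|^2=v(\bz)^\top W^{-1}v(\bz)=:\lambda$.

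The matrix $W'=W+v(\bz)v(\bz)^\top$ is a sum of $2p$ terms $vv^\top$. Removing one leaves the determinant $(1-v^\top W'^{-1}v)\det W'$, which is at most $\det W$. Summing over the $2p$ terms gives $p(1+\lambda)\det W\le2p\det W$, so $\lambda\le1$. Apply Theorem~\ref{thm:general} with $\Lambda=1$ and $\rho=0$.
\end{proof}

\begin{corollary}\label{cor:speedup}
In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:finite}, suppose that all $f_i$ and all $\sigma_i$ coincide. Consider any method that makes one call to this common oracle per step. It can be emulated with the same accuracy so that step $nt$ is output by slot $L_u(t+k_0)$, where $k_0$ is the lag stated there.
\end{corollary}

\begin{proof}
Keep reserves for $d$ coordinates, and replace $\tau$ by $n\tau$ in Section~\ref{sec:reserve}. Pool the warm-up answers, which gives $nm\ge2n\tau\Lambda^2$ of them at each point. Execute the steps in groups of $n$, with node $i$ making the $i$th real call of each group. Group $t$ needs real answers only from groups up to $t-\tau$, so the timing argument is unchanged. The divergence bound is also unchanged, since $\tau$ is multiplied by $n$ and $\sum_g\|\vartheta_g\|^2$ is divided by $n$.
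\end{proof}

\begin{remark}
The infinite sequences need not be stored. The algorithm uses only the inner products of the vectors $\phi(\bz_t)$ with one another and with the initial reserves, and the latter can be drawn one at a time from conditional Gaussian laws. When a node finishes step $t$, all nodes have used the answers up to step $t-2\tau$. After the start-up, messages of $O(nd\tau)$ numbers therefore suffice.
\end{remark}

\subsection{Time-varying graphs}

The output of Algorithm~\ref{alg:network} does not depend on when messages arrive, and Assumption~\ref{asm:network} is used only to bound the lag. The results thus allow a graph that changes over time and also loses messages, even if the schedule is chosen adversarially from the data. No node needs to know its out-degree.

\section{Lower bounds}\label{sec:lower}

In this section the network is \emph{synchronous}: all nodes are always awake, the graph is fixed and strongly connected, nothing is lost, and each link has a fixed positive integer delay. Let $\dist(i,j)$ be the least total delay from $i$ to $j$. Then Assumption~\ref{asm:network} holds with $L_u=1$ and $D=\max_{i,j}\dist(i,j)$, so $\tau=D+1$. The distributed method is arbitrary.

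\begin{theorem}\label{thm:lower}
There are absolute constants $D_0,\eps_0>0$ such that the following holds on every synchronous network with $D\ge D_0$, under Assumption~\ref{asm:noise}.
\begin{enumerate}
\item[(a)] Let $s>d/2$ and $0<\eps\le\eps_0$. There is a centralized method for which every $\eps$-emulation on $\F(s,H)$ with constant lag has lag at least $c\tau(1+\tau H^2/\eps^2)^{d/(2s-d)}$. Here $c>0$ depends only on $s$ and $d$.
\item[(b)] Let $s\le d/2$, and let $\eps>0$ be small enough in terms of $s,d,H$. There is a centralized method for which every $\eps$-emulation on $\F(s,H)$ has $t+k_0(t)>1.1\,t$ for infinitely many $t$.
\end{enumerate}
Moreover, for every $J\ge2$ there is $B_0(J)$ with the following property. If $J$ nodes are at pairwise distance at least $B_0(J)$, then (b) holds with $0.55J$ in place of $1.1$, for $\eps$ small enough in terms of $J,s,d,H$.
\end{theorem}

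The hard method walks down a binary tree, and each turn is decided by the sign of the latest answers. Its path is slightly correlated with many weak signals. An emulation must reproduce this correlation, so it needs measurements along the path before it knows the path. If every vertex had its own query point, there would be exponentially many points, and smoothness would force the signals to be far too weak. We use a tree code so that a constant number of points per level is enough.

\subsection{A game on a labeled tree}

Consider the binary tree with levels $1,\dots,K$, whose vertices at level $t$ are the sign strings of length $t-1$. Let $h$ label the vertices by $\{1,\dots,M\}$. The \emph{site} of a vertex $v$ at level $t$ is $(t,h(v))$, so there are $KM$ possible sites. A \emph{path} $\beta\in\{\pm1\}^K$ visits the vertices $v_t=(\beta_1,\dots,\beta_{t-1})$. We denote their sites by $a_t=a_t(\beta)$.

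There are $J$ players. A \emph{call} by a player names a site and returns a fresh $\N(0,1)$ answer. A \emph{block strategy} has $R$ blocks, in each of which every player makes $B$ calls. A call may depend on a common seed, on all answers from earlier blocks, and on the same player's earlier answers in the current block. At the end, a path $\beta$ is chosen using all the information. Let $S_{i,a}$ be the sum of the answers of player $i$ at site $a$. The \emph{gain} is
\[
\Gamma=\sum_{t=1}^K\beta_t\sum_{i=1}^JS_{i,a_t(\beta)} .
\]
The next lemma, proved in the Appendix, bounds the gain by a quantity that does not grow with $J$.

\begin{lemma}\label{lem:gain}
For every $J$ there are $M$ and $\alpha\in(0,1)$ with the following property. For every $K$ there is a labeling under which every block strategy with $R\le\alpha K$ and $RB\ge K$ has
\[
\E\,\Gamma\le1.01\sqrt{KRB}.
\]
\end{lemma}

\subsection{From the game to emulation}

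Call a set of nodes \emph{$B$-separated} if there are offsets $o_i\in\{0,\dots,B\}$ with $\dist(i,j)+o_j-o_i\ge B$ for all distinct $i,j$ in the set.

\begin{lemma}\label{lem:hard}
Let $J\ge2$ nodes be $B$-separated. Take $\alpha$ from Lemma~\ref{lem:gain}, suppose $B\ge J/\alpha$, and put $m=\lfloor\alpha B/J\rfloor$. There is $c_1=c_1(J,s,d)>0$ such that, if
\begin{equation}\label{eq:cond}
K\ge700/\alpha,\qquad0<\eps\le10^{-6}J^{-2},\qquad K^{2s/d-1}\le c_1mH^2/\eps^2,
\end{equation}
then some centralized method with $Km$ steps has no $\eps$-emulation on $\F(s,H)$ that finishes within $0.6JKm$ slots.
\end{lemma}

\begin{proof}
\emph{The instances.} Take the labeling of Lemma~\ref{lem:gain}, with the $J$ nodes as players. Fix a smooth function $\chi$ with compact support in $(0,1)^d$ and $\max\|\nabla\chi\|=1$. Let the maximum be attained at $\bu^*$, and put $e=\nabla\chi(\bu^*)$. Give each site $a$ its own cell $\bu_a+\kappa[0,1]^d$ of the grid of side $\kappa=1/\lceil(KM)^{1/d}\rceil$. For independent uniform signs $\theta_{i,a}$, player $i$ holds
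\[
f_i(\bz)=\sigma_i\delta\kappa\sum_a\theta_{i,a}\,\chi\!\left(\frac{\bz-\bu_a}{\kappa}\right),\qquad\delta=\frac{1000\,\eps}{\sqrt{Km}} .
\]
All other nodes hold the zero function. The bumps have disjoint supports, so $[g]_s\le C\delta\kappa^{-s}$ with $C=C(s,d)$. For small enough $c_1$, the last condition in \eqref{eq:cond} puts all these instances in $\F(s,H)$.

A normalized answer of player $i$ in cell $a$ has law $\N(\delta\theta_{i,a}v,I)$, for a known vector $v$ with $\|v\|\le1$. It can be generated from a scalar $y\sim\N(\delta\theta_{i,a},1)$ as $yv+\N(0,I-vv^\top)$. We may therefore regard each call as returning such a scalar. We write $\E_\delta$ for expectation in this model, including over $\theta$, and $\E_0$ when the answers are replaced by pure noise.

\emph{The centralized method.} In stage $t=1,\dots,K$, the method spends $m$ steps at $\bu_{a_t}+\kappa\bu^*$. It sums the $e$-components of the $Jm$ normalized answers of the players, and lets $\beta_t$ be the sign of the sum. It uses $JKm$ scalar answers, and
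\[
\E_0\Gamma=K\sqrt{2Jm/\pi}\ge0.797K\sqrt{Jm}.
\]

\emph{An emulation is a block strategy.} Suppose an $\eps$-emulation finishes within $T=0.6JKm$ slots. Its output defines a path $\beta$ by the same rule. Assign slot $k$ of player $i$ to block $\lceil(k+o_i)/B\rceil$. If the answer in this slot influences the call of another player $j$ in slot $k'$, then $k'\ge k+\dist(i,j)$. Hence $k'+o_j\ge k+o_i+B$, and that call lies in a later block. The answers of the other nodes are pure noise, and we include them in the seed.

After padding with unused calls, we have a block strategy with $T\le RB\le T+2B$. Since $m\ge\alpha B/(2J)$ and $K\ge700/\alpha$, we get $RB\le0.606JKm$. In particular $R\le\alpha K$ and $RB\ge K$. Lemma~\ref{lem:gain} gives
\[
\E_0\Gamma\le1.01\sqrt{0.606}\,K\sqrt{Jm}\le0.787K\sqrt{Jm}.
\]

\emph{A test that detects the gain.} Let $\Psi=\sign\big(\sum_{i,t}\beta_t\theta_{i,a_t}\big)$, with $\sign0=0$. Consider either procedure. It makes a fixed number $n_c\le J^2Km$ of calls, and $x:=\delta^2n_c\le10^6J^2\eps^2\le\eps$. The likelihood ratio with respect to pure noise is
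\[
\mathcal L=e^{\delta Z-x/2},\qquad Z=\sum_{i,a}\theta_{i,a}S_{i,a}.
\]
Under pure noise and given $\theta$, the variable $Z$ is a sum of $n_c$ standard normals with predictable signs, so $Z\sim\N(0,n_c)$. Therefore $\E_0(\mathcal L-1-\delta Z)^2=e^x-1-x\le x^2$.

Under pure noise, $\theta$ is also independent of the seed and the answers. Conditionally on these, $\Psi$ has mean zero. The conditional mean of $\Psi\theta_{i,a}$ is $\mu\beta_t$ if $a=a_t$, and zero if $a$ is off the path. Here $JK\mu$ is the mean absolute value of a sum of $JK$ uniform signs. The second and fourth moments of that sum give $\mu\ge(3JK)^{-1/2}$. Thus $\E_0[\Psi Z]=\mu\,\E_0\Gamma$, and
\[
|\E_\delta\Psi-\delta\mu\,\E_0\Gamma|\le x\le\eps .
\]
The values of $\E_\delta\Psi$ for the two procedures consequently differ by at least
\[
0.01\,\delta\mu K\sqrt{Jm}-2\eps\ge(10/\sqrt3-2)\,\eps>2\eps .
\]
But $|\Psi|\le1$, and the two laws of $(\theta,\beta)$ are within $\eps$ in total variation. This is a contradiction.
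\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose nodes $i,j$ with $\dist(i,j)=D$, and let $B=\lfloor D/2\rfloor$. The offsets $o_i=B$ and $o_j=0$ show that this pair is $B$-separated. For large enough $D_0$, Lemma~\ref{lem:hard} applies with $J=2$, and $m$ is at least an absolute constant times $\tau$. Put $\eps_0=10^{-6}/4$.

(a) The lag is at least $D$. Indeed, $\F(s,H)$ contains all linear $f_i$, the law of $Y_1$ depends on the slope of $f_i$, and node $j$ learns nothing about this slope in the first $D$ slots. Now let $K=\lfloor(c_1mH^2/\eps^2)^{d/(2s-d)}\rfloor$. If $K<700/\alpha$, then $\tau H^2/\eps^2$ is bounded in terms of $s$ and $d$, and the bound $D$ suffices. Otherwise, Lemma~\ref{lem:hard} gives a method whose lag exceeds $0.2Km$, which has the required order.

(b) If $\eps^2\le c_1H^2$, the last condition in \eqref{eq:cond} holds for every $K$. Choose hard methods with lengths $n_1,n_2,\dots$, each at least $11$ times the sum of the earlier ones, and run them in succession. The $l$th one ends at a step $t_l\le\frac{12}{11}n_l$. An emulation of the concatenation emulates each part, so
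\[
t_l+k_0(t_l)>0.6Jn_l\ge0.55J\,t_l .
\]
With $J=2$ this is (b). For the last assertion, take zero offsets and $B=B_0(J)=\lceil J/\alpha\rceil$.
\end{proof}

\begin{remark}
Adding a known function to each $f_i$ does not affect the argument. For $s=1$, adding a large multiple of $\|\bz\|^2$ makes all the hard functions strongly convex with Lipschitz gradients. Part (b) therefore applies to that class whenever $d\ge2$. This is consistent with \citet{sop}, who match an error bound of one method.
\end{remark}

\subsection{On the bounds for delays}

Our results also determine how fast the latency may grow with the horizon. Fix $s>d/2$, $H$ and $\eps\le\eps_0$, and consider synchronous networks whose latency $D$ depends on a horizon $k$. All methods can be emulated with lag $o(k)$ throughout their first $k$ steps if and only if
\[
D=o\big(k^{1-d/(2s)}\big).
\]
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, suppose $D\ge c'k^{1-d/(2s)}$ along a subsequence, and replace $K$ in the proof of (a) by $\min\{K,\lfloor k/m\rfloor\}$. Then either $D$ or $Km$ is a lower bound of order $k$.

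\section{Non-Gaussian noise}\label{sec:nongauss}

Lemma~\ref{lem:withdraw} is specific to Gaussian noise, but emulation is possible more generally. In this section we set $\sigma_i=1$ in the definition of $G$, and replace Assumption~\ref{asm:noise} by the following.

\begin{assumption}\label{asm:general}
The noise is additive, independent across calls, identically distributed at each node, centered, and bounded by a known constant. The stacked noise vector has an unknown density $p$ that satisfies
\[
\int\sqrt{p(y)\,p(y-e)}\,dy\ge1-I_0\|e\|^2\qquad\text{for all }e\in\R^{nd},
\]
with $I_0$ known.
\end{assumption}

The inequality holds with $I_0=\frac12\int\|\nabla\sqrt p\|^2$ whenever the Fisher information is finite. It excludes uniform noise.

\begin{theorem}\label{thm:nongauss}
Suppose Assumptions~\ref{asm:network} and \ref{asm:general} hold, and let $\eps>0$.
\begin{enumerate}
\item[(a)] Let $s>\max\{1,d^2/4\}$, so that $\gamma_*:=\frac{d(2s+d)}{2s(d+2)}<1$. For each $\gamma\in(\gamma_*,1)$, every centralized method has an $\eps$-emulation on $\F(s,H)$ with lag $O(t^\gamma)$.
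\item[(b)] Let $X\subseteq\R^d$, and consider a class on which $G$ is $L$-Lipschitz. Suppose that, along the run of $\A$, the sum $\sum_{t>t_0}\|\bz_{t+1}-\bz_t\|^2$ tends to zero in probability as $t_0\to\infty$, uniformly over the class. Then $\A$ has an $\eps$-emulation with constant lag.
\end{enumerate}
\end{theorem}

Part (b) covers methods with bounded update directions and square-summable step-sizes. Both parts rest on a standard Hellinger estimate.

\begin{lemma}\label{lem:hellinger}
Let $U$ be independent of $\omega$. Suppose $\hat Y_t=G(\bz_t)+e_t+\xi_t$, where $e_t$ is a function of $(U,\omega,\hat Y_1,\dots,\hat Y_{t-1})$, and $\xi_t$ has density $p$ given these variables. Suppose that $\sum_t\|e_t\|^2\le V$ with probability at least $1-\eps'$ when the $e_t$ are evaluated along a true run independent of $U$. Then the output is within $2\sqrt{2I_0V}+\eps'$ of the run in total variation.
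\end{lemma}

\begin{proof}
We may assume $I_0V<1$. Replace $e_t$ by zero from the first time the partial sum would exceed $V$. Fix a finite horizon, and compare this truncated process with the true run. By backward induction, given $U$ and any history before step $t$, the Hellinger affinity of the two continuations is at least $1-I_0(V-\sum_{t'<t}\|e_{t'}\|^2)$. The induction step uses Assumption~\ref{asm:general} and $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$.

The total variation distance, jointly with $U$, is therefore at most $\sqrt{2I_0V}$ at every horizon, and hence for the infinite sequences. The truncated and original processes agree unless truncation occurs. This has probability at most $\eps'+\sqrt{2I_0V}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nongauss}]
Any fixed number of initial steps can be emulated exactly, at constant cost, by waiting for the real answers. In the schemes below, each later step needs only real answers from a preparation phase or from at least $\tau$ steps earlier. The timing argument of Theorem~\ref{thm:general} then applies.

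(a) Constants here may depend on everything except the method, the instance and the epoch. Epoch $j$ consists of the steps $2^j\le t<2^{j+1}$. Put $N=2^{j\gamma}$. Take a coarse dyadic partition of side $\Delta\asymp N^{-1/(2s+d)}$ and a dyadic refinement of side $\kappa\asymp N^{-1/d}$.

Before the epoch, each node makes $\lceil\Delta^{-2s}\rceil$ calls at each coarse interpolation point from the proof of Theorem~\ref{thm:main}. Let $\hat G$ interpolate the averages. Each node also makes $\tau$ calls at the center of each fine cube, and these answers form a queue for that cube. This preparation takes $O(N)$ slots, so the lag at step $t$ is $O(t^\gamma)$.

At step $t$, let $\bu$ be the center of the fine cube that contains $\bz_t$. The nodes remove the oldest answer $Y$ from its queue, output
\[
\hat Y_t=Y+\hat G(\bz_t)-\hat G(\bu),
\]
and request a replacement at $\bu$. The replacement is not needed for at least $\tau$ steps. These are the queues of \citet{joulani}, with a correction for the change of point. Let $U$ collect the interpolants of all epochs. The noise in $Y$ has not been used before, so Lemma~\ref{lem:hellinger} applies with $e_t=(\hat G-G)(\bz_t)-(\hat G-G)(\bu)$.

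By Hoeffding's inequality and a union bound, with probability at least $1-2^{-j}$ all averages of epoch $j$ have error at most $C\sqrt j\,\Delta^s$. On a coarse cube, the Taylor remainder of $G$ has size $O(\Delta^s)$ and Lipschitz constant $O(\Delta^{s-1})$. Interpolation reproduces the Taylor polynomial, and it maps data of size $x$ to a polynomial with Lipschitz constant $O(x/\Delta)$. So $\hat G-G$ is $O(\sqrt j\,\Delta^{s-1})$-Lipschitz on each coarse cube, and
\[
\sum_{t\text{ in epoch }j}\|e_t\|^2\le Cj\,2^j\kappa^2\Delta^{2(s-1)}\le C'j\,2^{j(1-\gamma/\gamma_*)} .
\]
These bounds and the failure probabilities are summable in $j$. Starting the scheme at a sufficiently late epoch proves (a).

(b) Use the real answers for the first $t_0+\tau$ steps. For every $t>t_0$, request a separate answer at $\bz_t$ and output it as $\hat Y_{t+\tau}$. This is the delayed-gradient rule studied by \citet{agarwal}. For $t>t_0+\tau$ we have $e_t=G(\bz_{t-\tau})-G(\bz_t)$, and Cauchy--Schwarz gives
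\[
\sum_t\|e_t\|^2\le L^2\tau^2\sum_{t>t_0}\|\bz_{t+1}-\bz_t\|^2 .
\]
Take $t_0$ large and apply Lemma~\ref{lem:hellinger}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Gaussian noise, a network of bounded latency can reproduce every centralized method at constant lag when the gradients have smoothness $s>d/2$. On synchronous networks of large latency and for small $\eps$, this threshold is sharp, and \eqref{eq:lag} is the exact order of the transient.

Several questions remain. For non-Gaussian noise we have not treated the range $d/2<s\le\max\{1,d^2/4\}$, and we do not know when a constant lag is possible for all methods. We have not determined the lag when each message carries only one gradient. Finally, our hard method is built to resist emulation and is not a good optimizer. For $s\le d/2$, it is open whether the minimax optimization error is asymptotically network independent on every subclass of $\F(s,H)$.

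\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:gain}}

We use the existence of tree codes \citep{schulman}, in the following form. For every $\eta\in(0,1)$ there is $M$ such that binary trees of every depth have a labeling by $\{1,\dots,M\}$ with this property: if two vertices on the same level have their last common ancestor $l$ levels up, then the two branches below that ancestor have equal labels on at most $\eta l$ of these $l$ levels.

We also use a standard maximal inequality. Consider $\mathcal M$ sums, each of independent standard normals with predictable weights whose squares add up to at most $V$. Each sum has moment generating function at most $e^{x^2V/2}$, and so
\begin{equation}\label{eq:max}
\text{the expected maximum of the sums is at most }\sqrt{2V\log\mathcal M}.
\end{equation}
The order in which the normals are revealed may differ from sum to sum.

Let $\zeta\in(0,1)$ be chosen later in terms of $J$. Put
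\[
T=RB,\qquad Q=\lceil\zeta^{-2}\rceil,\qquad q=\lceil2Q/\zeta\rceil,\qquad\nu=\log_2q,\qquad\eta=Q/(3q^2),
\]
and fix a tree code with this $\eta$.

\paragraph{Step 1: few branches stay close to a small set of sites.}
Let $A$ contain at most $Q$ sites on each level. Call a vertex \emph{$(A,l)$-dense} if, for every $j\le l$, at least $\zeta j$ of the last $j$ vertices leading to it, itself included, have their sites in $A$. We claim that any vertex has at most $2l^\nu$ descendants $l$ levels below it that are $(A,l)$-dense.

For $l=1$ this is clear. For $l\ge2$, let $j=\lfloor l/2\rfloor\ge l/3$. Suppose $q$ of these descendants have distinct ancestors $j$ levels up. Each of their branches meets at least $\zeta j$ sites of $A$ on the last $j$ levels. Any two branches share at most $\eta l\le3\eta j$ of these sites. By inclusion--exclusion, $A$ has at least
\[
q\zeta j-\tfrac32q^2\eta j\ge\tfrac32Qj
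\]
sites on these $j$ levels, which is impossible. So there are fewer than $q$ such ancestors. By induction, the count is at most $2qj^\nu\le2l^\nu$.

\paragraph{Step 2: a frontier along the final path.}
A call is \emph{light} if it is among the first $\lfloor\zeta T/K\rfloor$ calls of its player at its site, and \emph{heavy} otherwise. A player makes heavy calls at no more than $K/\zeta$ sites. Among the sites where player $i$ has made a heavy call in blocks $1,\dots,r$, keep the first $Q$ on each level, in order of their first heavy call. Call the resulting set $A_i(r)$. For each player, the number of levels on which a site is ever left out is at most $K/(\zeta Q)\le\zeta K$.

Let $v_t$ and $a_t$ refer to the final path. Put $p_0=1$. For $r=1,\dots,R$, let $p_r$ be the largest $t>p_{r-1}$ such that $v_t$ is $(A_i(r),\,t-p_{r-1})$-dense for some player $i$, and let $i_r$ be such a player. If there is no such $t$, put $p_r=p_{r-1}$ and $i_r=1$. Finally, put $p_{R+1}=K$. The sets $I_0=\{1\}$ and $I_r=(p_{r-1},p_r]$, $1\le r\le R+1$, partition the levels.

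For every $i$ and $1\le r\le R$, we claim that
\begin{equation}\label{eq:early}
\#\{t\in I_{r+1}:a_t\in A_i(r)\}\le\zeta\,(p_{r+1}-p_{r-1}).
\end{equation}
To see this, let $\varphi(t)=\#\{t'\in(p_{r-1},t]:a_{t'}\in A_i(r)\}-\zeta(t-p_{r-1})$. If \eqref{eq:early} fails, then $\varphi(p_{r+1})>\varphi(t)$ for all $t\in[p_{r-1},p_r]$. A maximizer $t^*$ of $\varphi$ on $[p_{r-1},p_{r+1}]$ then exceeds $p_r$. The inequalities $\varphi(t^*)\ge\varphi(t^*-j)$ say that $v_{t^*}$ is $(A_i(r),\,t^*-p_{r-1})$-dense. This contradicts the choice of $p_r$.

\paragraph{Step 3: four contributions to the gain.}
For $t\in I_r$, we divide the calls at $a_t$ into four types, and bound the total expected contribution of each type to $\Gamma$.

\emph{(i) Light calls.} For a fixed path, these calls contribute a sum with predictable weights in $\{0,\pm1\}$. At most $J\zeta T$ of the weights are nonzero. Applying \eqref{eq:max} to all $2^K$ paths bounds the contribution by $\sqrt{2J\zeta KT}$.

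\emph{(ii) Heavy calls in blocks before $r$.} By \eqref{eq:early} and the bound on omitted sites, each player has such calls on at most $3\zeta K$ levels. On each level they contribute at most $S^*_{i,a_t}$, where $S^*_{i,a}$ is the largest absolute partial sum of the heavy answers of $i$ at $a$. Doob's inequality gives $\sum_a\E(S^*_{i,a})^2\le4T$. By Cauchy--Schwarz, the contribution is at most $J\sqrt{12\zeta KT}$.

\emph{(iii) Heavy calls by $i_r$ in block $r$.} Let $\lambda=\frac12\sqrt{T/K}\ge\frac12$. Define $\Phi(x)=x^2/(4\lambda)$ for $|x|\le2\lambda$, and $\Phi(x)=|x|-\lambda$ otherwise. Then $\Phi\ge0$, $|\Phi'|\le1$, and
\[
|x|\le\lambda+\Phi(x),\qquad\Phi(x+y)\le\Phi(x)+\Phi'(x)y+\frac{y^2}{4\lambda}.
\]
Let $U_{i,r,a}$ be the sum of the heavy answers of $i$ at $a$ in block $r$. Applying the second inequality call by call gives
\[
\sum_a\Phi(U_{i,r,a})\le\frac{B}{4\lambda}+W_{i,r}.
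\]
Here $W_{i,r}$ is a sum of at most $B$ martingale differences of the form $\Phi'(x)y+(y^2-1)/(4\lambda)$. Thus $\E W_{i,r}^2\le2B$ and $\E\max_iW_{i,r}\le\sqrt{2JB}$. The contribution is at most
\[
\lambda K+\sum_{r=1}^R\E\max_i\sum_a\Phi(U_{i,r,a})\le\lambda K+\frac{T}{4\lambda}+R\sqrt{2JB}=\sqrt{KT}+\sqrt{2JRT}.
\]

\emph{(iv) All remaining heavy calls.} We describe the frontier by a short code. The code contains $\beta_1$ and, for each $r\le R$, four items: the length $l_r=p_r-p_{r-1}$, the player $i_r$, the sign $\beta_{p_r}$, and the lexicographic rank of $v_{p_r}$ among the $(A_{i_r}(r),l_r)$-dense descendants of $v_{p_{r-1}}$ on its level. The rank is $1$ if $l_r=0$. By Step~1, the rank is at most $2(1+l_r)^\nu$. Since $\sum_rl_r\le K$, the code lies in a fixed set of size
\[
\mathcal M\le2\binom{K+R}{R}(4J)^R\Big(1+\frac KR\Big)^{\nu R}\le(8eJ)^R\Big(1+\frac KR\Big)^{(\nu+1)R}.
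\]

Fix any code in this set. Reveal the answers block by block, and within block $r$ reveal those of player $i_r$ first. By the definition of a block strategy, each call is determined by the seed and the answers revealed before it. Once player $i_r$ has finished block $r$, the set $A_{i_r}(r)$ is known, and the code determines $\beta_t$ and $a_t$ for all $t\le p_r$.

Give a heavy call at $a_t$ in block $r$ the weight $\beta_t$ if $t\le p_{r-1}$, or if $t\le p_r$ and the caller is not $i_r$. Give all other calls weight zero. If a rank is out of range, use weight zero from then on. These weights are predictable. For the true code, the weighted sum is exactly the contribution of type (iv). By \eqref{eq:max}, its expectation is at most $\sqrt{2JT\log\mathcal M}$.

\paragraph{Step 4: choice of constants.}
With $x=R/K$, the four bounds add up to
\[
\frac{\E\,\Gamma}{\sqrt{KT}}\le1+\sqrt{2J\zeta}+J\sqrt{12\zeta}+\sqrt{2Jx}
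+\sqrt{2Jx\big(\log(8eJ)+(\nu+1)\log(1+1/x)\big)} .
\]
Choose $\zeta$ so that the two terms containing it add up to at most $0.005$. This fixes $\nu$, $\eta$ and $M$. The last two terms tend to zero with $x$, so there is $\alpha\in(0,1)$ such that they add up to at most $0.005$ for all $x\le\alpha$. \qed

\end{document}
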